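\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exam}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{M}^N_{N_g}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}

\title{Sharp Energy Estimates for the Newton Method\\ with a Stiefel Subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we analyze the subproblem of Dai, Zhang and Zhou, who compute Newton
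directions for electronic structure calculations by minimizing the quadratic model over a
Stiefel manifold. We show that, for a fixed Hamiltonian, this subproblem makes the line search
unnecessary: from every starting point, its solution followed by a unit QR step at least
halves the energy error. The factor $1/2$ is sharp, and no other radius or standard retraction
improves it. We also prove that a Newton step on the Grassmann manifold satisfies
$e^+/(\gamma-e^+)\le(e/(\gamma-e))^3$ whenever the energy error $e$ is below half the spectral
gap $\gamma$. This extends the sharp bound for the Rayleigh quotient iteration, without loss,
to any number of orbitals. Accuracy $\epsilon$ is therefore reached after
$\log_2^+(e_0/\gamma)+\log_3\log_3(\gamma/\epsilon)+O(1)$ subproblems, and the first term is
optimal up to a factor of two. We give extensions to inexact solves and, under a gap condition,
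to the Kohn--Sham energy.
\end{abstract}

\section{Introduction}
The ground state of a discretized Kohn--Sham model minimizes an energy over the
$N$-dimensional subspaces of $\R^{N_g}$. In applications the number $N$ of orbitals is large,
the norm of the Hamiltonian grows as the grid is refined, and the gap between occupied and
unoccupied levels may be small. It is thus important to know how the convergence of an
algorithm depends on these three quantities.

Newton methods for such problems go back to \cite{EAS}; see \cite{APS,DZZ,ZBJ} for energies of
Kohn--Sham type. The method of Dai, Zhang and Zhou \cite{DZZ} has an unusual feature. At an
iterate $U$, the search direction is written as $(I-UU^T)V$, and the quadratic model is
minimized over all $V$ with orthonormal columns. This is done in order to have a convergent
inner solver. The outer iteration is then safeguarded by backtracking or by an adaptive step
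size, and it is analyzed near a nondegenerate minimizer. Far from a minimizer, however, the
Stiefel subproblem does not return the Newton direction. We ask how good the direction that it
does return is, and whether any safeguard is needed.

The basic case is the energy $\tr(U^THU)$ with a fixed symmetric matrix $H$, because the
approximate Hessian used in all the experiments of \cite{DZZ} is the Hessian of this energy for
the current Hamiltonian. Here Newton's method is known to converge locally and cubically
\cite{ASVM,EAS}, and Ovtchinnikov \cite{Ov} has studied the related block Jacobi correction.
For $N=1$ the method is the Rayleigh quotient iteration, for which a sharp nonasymptotic
estimate is available, see \cite{Kn,No}: if the Rayleigh quotient $\sigma$ is less than
$(\lambda_1+\lambda_2)/2$, then the next one satisfies
\begin{equation}\label{rqi}
\frac{\sigma^+-\lambda_1}{\lambda_2-\sigma^+}\le\Big(\frac{\sigma-\lambda_1}{\lambda_2-\sigma}\Big)^3 .
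\end{equation}
We know of no sharp counterpart of \eqref{rqi} for Newton's method with $N>1$, where every Ritz
vector has its own shift.

As for global convergence, Riemannian trust-region methods converge to critical points
\cite{ABG}, with complexity polynomial in the inverse tolerance \cite{BAC}. Goyens and Royer
\cite{GR} remove this polynomial dependence for strict saddle functions, such as the Rayleigh
quotient with separated eigenvalues. Their bound remains polynomial in the inverse strict saddle
parameters, and hence in the inverse gap. The rates for steepest descent in \cite{AV} also
depend on the gap or on the starting point. Closest to our approach is the implicit
trust-region method \cite{BAG}, which uses that, for $N=1$, the ratio of actual to predicted
decrease along a step $d$ is $1/(1+|d|^2)$. The corresponding separation of the block energy
along singular vectors is used for line searches in \cite{ASV}.

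In this paper, we answer the question above. Let $e$ and $e^+$ be the energy errors before and
after a step, and let $\gamma=\lambda_{N+1}-\lambda_N$. We prove the following results for all
$H$, $N$ and $N_g$.
\begin{itemize}
\item The Stiefel subproblem with a unit QR step gives $e^+\le e/2$ at every point, including
saddle points and maximizers, and even if $\gamma=0$ (Theorem \ref{thm-half}). The subproblem is
a trust-region problem of radius one in the spectral norm. This radius and the rotation angle of
the QR step form the unique optimal pair (Theorem \ref{thm-opt}).
\item The Newton step satisfies $e^+/(\gamma-e^+)\le(e/(\gamma-e))^3$ for $e<\gamma/2$, and
equality is attained (Theorem \ref{thm-cubic}). The proof splits $H$ into two matrices that have
the same Newton direction and need only one shift each.
\item The number of outer iterations is logarithmic in $e_0/\gamma$, where $e_0$ is the initial
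error, and doubly logarithmic in the accuracy. It has no other dependence on $H$, $N$ or $N_g$
(Corollary \ref{cor-count}).
\end{itemize}
For the Kohn--Sham energy we deduce that, under a gap condition, unit steps converge linearly to
the global minimum, with either the exact or the approximate Hessian. All these statements count
subproblems and not arithmetic operations; see Remark \ref{rem-cost}.

The paper proceeds as follows. Section \ref{sec-pre} fixes the notation, and Section
\ref{sec-alg} contains the two main estimates. In Section \ref{sec-imp} we treat inexact
directions and the nonlinear energy. Section \ref{sec-ex} gives extremal examples and Section
\ref{sec-cln} some concluding remarks. Radii and retractions are compared in Appendix \ref{app}.

\section{Preliminaries}\label{sec-pre}
\subsection{Discretized model and Stiefel subproblem}
Let $1\le N<N_g$, $m=N_g-N$ and $\St=\{U\in\R^{N_g\times N}:U^TU=I_N\}$. We write $[U]$ for the
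range of $U$, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|_2$ for
the spectral norm. The discretized Kohn--Sham energy and Hamiltonian are
\begin{equation}\label{ks}
\begin{split}
E(U)&=\tr\big(U^T(\tfrac12L+V_{ext})U\big)+\Phi(\rho(U)),\qquad \rho(U)=\diag(UU^T),\\
\cH(U)&=\tfrac12L+V_{ext}+\Diag\big(\nabla\Phi(\rho(U))\big),
\end{split}
\end{equation}
where $L$ and $V_{ext}$ are symmetric and
$\Phi(\rho)=\frac12\rho^TL^\dagger\rho+\rho^T\varepsilon_{xc}(\rho)$.

Except in Section \ref{sec-ks}, we work with a fixed symmetric matrix $H$, with eigenvalues
$\lambda_1\le\dots\le\lambda_{N_g}$. We set
\[
E_H(U)=\tr(U^THU),\qquad e(U)=e_H(U)=E_H(U)-\sum_{i=1}^N\lambda_i,\qquad
\gamma=\lambda_{N+1}-\lambda_N ,
\]
and denote by $W\in\St$ a minimizer of $E_H$, so that $e(W)=0$. Given $U\in\St$, complete it to
an orthogonal matrix $(U,U_\perp)$. In this basis,
\begin{equation}\label{blocks}
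H=\begin{pmatrix}\Sigma&G^T\\G&A\end{pmatrix}.
\end{equation}
We identify the tangent vector $U_\perp D$ of the Grassmann manifold with $D\in\R^{m\times N}$.
The second order model of $E_H-E_H(U)$ is \cite{EAS}
\[
q(D)=2\langle G,D\rangle+\langle D,\cS D\rangle,\qquad \cS D=AD-D\Sigma .
\]
The smallest eigenvalue of $\cS$ is
\[
\delta=\lambda_{\min}(A)-\lambda_{\max}(\Sigma).
\]
If $\delta>0$, the Newton direction is $\hat D=-\cS^{-1}G$.

Up to a factor $2$, the subproblem of \cite[Section 4.1]{DZZ} is
\begin{equation}\label{stiefel}
\min_{V\in\St}\ q(U_\perp^TV).
\end{equation}
The next lemma makes \cite[Lemma 4.1]{DZZ} precise. See \cite{LKB} for such lifts in general.

\begin{lemma}\label{lem-ball}
The map $V\mapsto U_\perp^TV$ takes $\St$ onto $\{D:\|D\|_2\le1\}$. Hence \eqref{stiefel} is
equivalent to
\begin{equation}\label{sub}
q_*=\min_{\|D\|_2\le1}q(D).
\end{equation}
If $\delta\ge0$, every local minimizer of \eqref{stiefel} is a global one.
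\end{lemma}
\begin{proof}
The matrix $V=UC+U_\perp D$ lies in $\St$ if and only if $C^TC=I-D^TD$, that is, $\|D\|_2\le1$
and $C=Q(I-D^TD)^{1/2}$ with $Q$ orthogonal. For fixed $Q$, this $V$ depends continuously on $D$.
So a local minimizer of \eqref{stiefel} gives a local minimizer of \eqref{sub}, which is a convex
problem when $\delta\ge0$.
\end{proof}

\subsection{Energy and principal angles}
We use the distance $\dist(U,V)=\|UU^T-VV^T\|_F/\sqrt2$, whose square is $\tr((I-UU^T)VV^T)$.
The unit QR step is denoted by $R(D)$; it is an orthonormal basis of the range of $U+U_\perp D$.
The polar retraction gives the same subspace.

Let $v_1,\dots,v_k\in\R^N$ and $w_1,\dots,w_k\in\R^m$ be orthonormal families, and put
\begin{equation}\label{gi}
g_i=w_i^TGv_i,\qquad \delta_i=w_i^TAw_i-v_i^T\Sigma v_i\ \ge\delta .
\end{equation}
For $\varphi\in\R^k$ define
\[
U_\varphi=U+\sum_i\big((\cos\varphi_i-1)Uv_i+\sin\varphi_i\,U_\perp w_i\big)v_i^T\in\St .
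\]
By the CS decomposition, every $N$-dimensional subspace equals $[U_\varphi]$ for suitable families
and angles $\varphi_i\in[0,\pi/2]$. The following identities are elementary (cf.\ \cite{ASV,BAG}).

\begin{lemma}\label{lem-flat}
We have $\dist(U,U_\varphi)^2=\sum_i\sin^2\varphi_i$ and
\begin{equation}\label{flat}
e(U_\varphi)-e(U)=\sum_i\big(2g_i\sin\varphi_i\cos\varphi_i+\delta_i\sin^2\varphi_i\big).
\end{equation}
If $D=\sum_is_iw_iv_i^T$ with $s_i\in\R$, and $q_i=2g_is_i+\delta_is_i^2$, then
\begin{equation}\label{qr}
q(D)=\sum_iq_i,\qquad e(R(D))-e(U)=\sum_i\frac{q_i}{1+s_i^2},\qquad
\dist(U,R(D))^2=\sum_i\frac{s_i^2}{1+s_i^2}.
\end{equation}
\end{lemma}
\begin{proof}
We have $U_\varphi v_i=\cos\varphi_i\,Uv_i+\sin\varphi_i\,U_\perp w_i$, and $U_\varphi v=Uv$ if
$v$ is orthogonal to all $v_i$. Evaluating the traces in an orthonormal basis containing the $v_i$
gives the first three identities. The other two follow because $[R(D)]=[U_\varphi]$ for
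$\varphi_i=\arctan s_i$.
\end{proof}

We also record some standard consequences of the gap.

\begin{lemma}\label{lem-gap}
Let $\mu\in[\lambda_N,\lambda_{N+1}]$, and let $H-\mu I=H_+-H_-$ be the decomposition into
positive and negative parts. For all $U,V\in\St$,
\begin{gather}
e(V)=\tr(H_+VV^T)+\tr(H_-(I-VV^T)),\label{pm}\\
e(V)\ge\gamma\dist(V,W)^2,\qquad \delta\ge\gamma-2e(U).\label{gap}
\end{gather}
\end{lemma}
\begin{proof}
Identity \eqref{pm} follows from $\tr H_-=\sum_{i\le N}(\mu-\lambda_i)$. If $\mu$ is the midpoint
of the gap, then $H_+\succeq\frac\gamma2(I-WW^T)$ and $H_-\succeq\frac\gamma2WW^T$, which gives the
first inequality. By interlacing, the numbers $\lambda_i(\Sigma)-\lambda_i$ and
$\lambda_{N+j}-\lambda_j(A)$ are nonnegative, and each of the two families sums to $e(U)$. Thus
$\lambda_{\max}(\Sigma)\le\lambda_N+e(U)$ and $\lambda_{\min}(A)\ge\lambda_{N+1}-e(U)$.
\end{proof}

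\section{The Newton method with unit steps}\label{sec-alg}
Algorithm \ref{alg} is the method of \cite{DZZ} with the subproblem solved exactly and the step
size selection removed. It has no parameters and does not evaluate the energy.

\begin{algorithm}[ht]
\caption{Newton method with the Stiefel subproblem}\label{alg}
Choose any $U_0\in\St$\;
\For{$n=0,1,2,\dots$}{
Find a global minimizer $V_n$ of \eqref{stiefel} at $U=U_n$\;
Obtain $U_{n+1}$ by orthonormalizing $U_n+(I-U_nU_n^T)V_n$\;}
\end{algorithm}

\subsection{Convergence}
We first observe that the local model, restricted to the spectral unit ball, bounds the global
minimum of the energy from below.

\begin{lemma}\label{lem-test}
For every $U\in\St$ there is a matrix $D_0$ with
\[
\|D_0\|_2\le1,\qquad \|D_0\|_F=\dist(U,W),\qquad \langle G,D_0\rangle\le0,\qquad q(D_0)\le-e(U).
\]
\end{lemma}
\begin{proof}
Write $[W]=[U_\varphi]$ with $\varphi_i\in[0,\pi/2]$. Let $D_0=\sum_is_iw_iv_i^T$, where
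$s_i=\pm\sin\varphi_i$ and the sign is chosen so that $g_is_i\le0$. The first three properties are
clear, and \eqref{flat} gives
\[
q(D_0)=\sum_i\big(-2|g_i|\sin\varphi_i+\delta_i\sin^2\varphi_i\big)\le e(W)-e(U)=-e(U).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm-half}
Let $H$ be symmetric, $U\in\St$, and let $D$ be any minimizer of \eqref{sub}. Then
\begin{equation}\label{sandwich}
\tfrac12|q_*|\ \le\ e(U)-e(R(D))\ \le\ e(U)\ \le\ |q_*| .
\end{equation}
In particular, Algorithm \ref{alg} satisfies $e(U_{n+1})\le\frac12e(U_n)$ for every $U_0$ and
every $n$.
\end{theorem}
\begin{proof}
The last inequality is Lemma \ref{lem-test}, and the middle one holds since $e\ge0$. Let
$D=\sum_is_iw_iv_i^T$ be a singular value decomposition. Deleting its $i$-th term gives a feasible
matrix with model value $q_*-q_i$. Hence $q_i\le0$ for every $i$. As $s_i\le1$, we get from
\eqref{qr} that $e(R(D))-e(U)\le\frac12\sum_iq_i=\frac12q_*$.
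\end{proof}

\begin{remark}
By \eqref{sandwich}, the optimal value of the subproblem determines the energy error up to a
factor of two, with no information on the gap. The choice of the spectral norm matters. If
$H=\Diag(0_N,I_N)$ and $[U_0]$ is its upper eigenspace, then $e=\dist(\cdot,W)^2$ and $e(U_0)=N$.
A method whose steps have Frobenius norm at most $\Delta$ needs at least
$(1-2^{-1/2})\sqrt N/\Delta$ steps to halve this error.
\end{remark}

\subsection{Convergence rate}
We now study the Newton direction $\hat D$. If $\hat D=\sum_is_iw_iv_i^T$ is a singular value
decomposition, then $G=-\cS\hat D$ implies $g_i=-\delta_is_i$. Thus \eqref{qr} becomes
\begin{equation}\label{gain}
e(U)-e(R(\hat D))=\sum_i\frac{\delta_is_i^2}{1+s_i^2}.
\end{equation}
We shall bound this sum from below with the help of the function
\[
h(t)=\frac{t+t^2}{1+t+t^2},\qquad t\ge0 .
\]
It is increasing. It is also subadditive, because $h(t)/t$ is decreasing. We begin with the case
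where all Ritz values coincide.

\begin{lemma}\label{lem-one}
Let $C\succeq aI$ with $a>0$, let $Y$ have $p$ columns, and let $-\varepsilon$ be the sum of the
$p$ smallest eigenvalues of
\[
K=\begin{pmatrix}0&-Y^TC\\-CY&C\end{pmatrix}.
\]
Then $\varepsilon\ge0$ and $\tr\big(Y^TCY(I+Y^TY)^{-1}\big)\ge a\,h(\varepsilon/a)$.
\end{lemma}
\begin{proof}
By interlacing, these eigenvalues are $-\varepsilon_1\le\dots\le-\varepsilon_p\le0$. Let
$\tau_1\ge\dots\ge\tau_p\ge0$ be the eigenvalues of the pencil $(Y^TCY,\,I+Y^TY)$. Their sum is the
trace in question. By subadditivity, it suffices to prove $\tau_j\ge a\,h(\varepsilon_j/a)$
whenever $t:=\varepsilon_j>0$.

The matrix $K+tI$ has at least $j$ nonpositive eigenvalues, and $C+tI\succ0$. Therefore the Schur
complement $tI-Y^TC^2(C+tI)^{-1}Y$ is nonpositive on a subspace $\mathcal Z$ of dimension $j$. For
$x\ge a$ we have
\[
\frac{x^2}{x+t}=x-\frac{tx}{x+t}\le x-\frac{ta}{a+t}.
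\]
Consequently every $z\in\mathcal Z$ satisfies
\[
z^TY^TCYz\ge t|z|^2+\frac{ta}{a+t}|Yz|^2\qquad\text{and}\qquad z^TY^TCYz\ge a|Yz|^2 .
\]
Multiply these inequalities by $a(a+t)$ and $t^2$, respectively, and add them. We obtain
\[
(a^2+at+t^2)\,z^TY^TCYz\ge at(a+t)\big(|z|^2+|Yz|^2\big),\qquad z\in\mathcal Z .
\]
The min-max principle now gives $\tau_j\ge a\,h(t/a)$.
\end{proof}

\begin{theorem}\label{thm-cubic}
Let $U\in\St$ satisfy $\delta>0$, and put $e=e(U)$ and $e^+=e(R(\hat D))$. Then
\begin{equation}\label{cubic1}
e^+\le\frac{e^3}{\delta^2+\delta e+e^2},\qquad \|\hat D\|_2^2\le\frac{e(\delta+e)}{\delta^2}.
\end{equation}
If $e<\gamma/2$, then $\delta>0$ holds automatically, and
\begin{equation}\label{cubic2}
\frac{e^+}{\gamma-e^+}\le\Big(\frac{e}{\gamma-e}\Big)^3 .
\end{equation}
If $\gamma>0$ and $e\le\frac{5-\sqrt5}{10}\gamma$, then $\hat D$ is the unique solution of
\eqref{sub}.
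\end{theorem}
\begin{proof}
We write $D=\hat D=\sum_is_iw_iv_i^T$ and $c_i=s_i^2/(1+s_i^2)$.

\emph{Step 1: splitting the Hamiltonian.} Take any $a,b>0$ with $a+b=\delta$, and set
\[
\mu=\lambda_{\min}(A)-a=\lambda_{\max}(\Sigma)+b,\qquad C=A-\mu I\succeq aI,\qquad
B=\mu I-\Sigma\succeq bI .
\]
The Newton equation reads $G=-CD-DB$. Hence $H-\mu I=K_1+K_2$, where
\[
K_1=\begin{pmatrix}0&-D^TC\\-CD&C\end{pmatrix},\qquad
K_2=\begin{pmatrix}-B&-BD^T\\-DB&0\end{pmatrix}.
\]
Let $e_j=e_{K_j}(U)$. The minimum of a sum is at least the sum of the minima, so $e\le e_1+e_2$.
It follows that
\begin{equation}\label{max}
e/\delta\le\max\{e_1/a,\ e_2/b\}.
\end{equation}

\emph{Step 2: the two parts.} The number $-e_1$ is the sum of the $N$ smallest eigenvalues of
$K_1$. Since $E_{K_2}(U)=\tr K_2$, the number $-e_2$ is the sum of the $m$ smallest eigenvalues of
$-K_2$. After an exchange of the two blocks, $-K_2$ has the form in Lemma \ref{lem-one}, with
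$(B,-D^T)$ in place of $(C,Y)$. Applying that lemma twice, we get
\begin{equation}\label{two}
a\,h(e_1/a)\le\sum_ic_i\,w_i^TCw_i=\alpha+ac,\qquad
b\,h(e_2/b)\le\sum_ic_i\,v_i^TBv_i=\beta+bc,
\end{equation}
where $c=\sum_ic_i$ and
\[
\alpha=\sum_ic_i\big(w_i^TAw_i-\lambda_{\min}(A)\big)\ge0,\qquad
\beta=\sum_ic_i\big(\lambda_{\max}(\Sigma)-v_i^T\Sigma v_i\big)\ge0 .
\]
These three numbers do not depend on $a$ and $b$, and \eqref{gain} says that
$e-e^+=\alpha+\beta+\delta c$.

\emph{Step 3: the choice of the shift.} By \eqref{max}, \eqref{two} and the monotonicity of $h$,
\[
h(e/\delta)\le c+\max\{\alpha/a,\ \beta/b\}.
\]
Choose $a:b=(\alpha+\xi):(\beta+\xi)$ with $\xi>0$. The maximum is then at most
$(\alpha+\beta+2\xi)/\delta$. Letting $\xi\to0$, we obtain $\delta\,h(e/\delta)\le e-e^+$. This is
the first inequality in \eqref{cubic1}.

\emph{Step 4: the remaining claims.} Let $s_1=\|D\|_2$, and use \eqref{flat} with only
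$\varphi_1$ nonzero. Since $g_1=-\delta_1s_1$ and $\delta_1\ge\delta$,
\[
e\ge\max_{\varphi_1}\ \delta_1\big(s_1\sin2\varphi_1-\sin^2\varphi_1\big)
\ge\frac\delta2\Big(\sqrt{1+4s_1^2}-1\Big),
\]
which is the second inequality in \eqref{cubic1}. If $e<\gamma/2$, then $\delta\ge\gamma-2e>0$ by
\eqref{gap}. Both bounds in \eqref{cubic1} decrease with $\delta$, so
\[
e^+\le\frac{e^3}{\gamma^2-3\gamma e+3e^2}=\frac{\gamma e^3}{e^3+(\gamma-e)^3},\qquad
\|D\|_2^2\le\frac{e(\gamma-e)}{(\gamma-2e)^2}.
\]
The first bound is \eqref{cubic2}. The second is at most $1$ for $e\le\frac{5-\sqrt5}{10}\gamma$.
In that case the unconstrained minimizer of the strictly convex function $q$ is feasible for
\eqref{sub}.
\end{proof}

Thus the plain Newton method with the QR retraction converges cubically on the whole set
$\{e<\gamma/2\}$, however widely the occupied or the unoccupied levels are spread. We now combine
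the two theorems, writing $\log_2^+=\max\{\log_2,0\}$.

\begin{corollary}\label{cor-count}
Let $0<\epsilon\le\gamma/3$. For every $U_0\in\St$, Algorithm \ref{alg} gives $e(U_n)\le\epsilon$
as soon as
\[
n\ge\Big\lceil\log_2^+\frac{4e(U_0)}{\gamma}\Big\rceil
+\Big\lceil\log_3\log_3\frac\gamma\epsilon\Big\rceil .
\]
\end{corollary}
\begin{proof}
Let $n_1$ be the first term. By Theorem \ref{thm-half},
$e(U_n)\le\gamma/4<\frac{5-\sqrt5}{10}\gamma$ for $n\ge n_1$. All later steps are therefore Newton
steps. Since $e/(\gamma-e)\le1/3$ at $U_{n_1}$, estimate \eqref{cubic2} yields
$e(U_{n_1+k})\le\gamma\,3^{-3^k}$.
\end{proof}

\section{Implementation issues}\label{sec-imp}
In practice the subproblem is solved approximately, and the Hamiltonian changes after every step.
We consider these two points in turn.

\subsection{Inexact search directions}
For a matrix $D$ with singular value decomposition $\sum_is_iw_iv_i^T$, let
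\[
D_-=\sum_{i:\,q_i\le0}s_iw_iv_i^T .
\]
Once $H$ has been applied to $U$ and to the search direction, this pruning costs $O(N_gN^2)$
operations, which is the order of the QR step.

\begin{theorem}\label{thm-inexact}
Let $0\le\eta\le1$, $U\in\St$ and $e=e(U)$.
\begin{enumerate}
\item[(i)] If $\|D\|_2\le1$ and $q(D)\le-(1-\eta^2)e$, then $e(R(D_-))\le\frac12(1+\eta^2)e$. The
condition on $q(D)$ holds whenever $q(D)\le(1-\eta^2)q_*$.
\item[(ii)] If $\delta>0$ and $q(D)\le(1-\eta^2)q(\hat D)$, then
$e(R(D))\le\big(\eta+(1+\eta)e/\delta\big)^2e$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{qr}, $e(R(D_-))-e\le\frac12q(D_-)\le\frac12q(D)$. The last statement follows from
$q_*\le-e$.

(ii) After a shift we may assume $\Sigma\prec0\prec A$, so that $\lambda_N<0<\lambda_{N+1}$. The
negative spectral subspace of $H$ meets $[U_\perp]$ trivially. In the basis of \eqref{blocks} it is
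therefore the graph of a matrix $X$, and
\[
H_-=\binom{I}{X}B\binom{I}{X}^T,\qquad H_+=\binom{-X^T}{I}C\binom{-X^T}{I}^T
\]
for some $B,C\succ0$. Define $\mathcal TY=CY+YB$ and
$\|Y\|_{\mathcal T}^2=\langle Y,\mathcal TY\rangle$. For any $Y$, with $Z=Y-X$, formula
\eqref{pm} gives
\begin{equation}\label{graph}
e(R(Y))=\tr\big(CZ(I+Y^TY)^{-1}Z^T\big)+\tr\big(BZ^T(I+YY^T)^{-1}Z\big)\le\|Y-X\|_{\mathcal T}^2 .
\end{equation}
Equality holds at $Y=0$, so $e=\|X\|_{\mathcal T}^2$. Comparing the blocks of $H=H_+-H_-$, we find
\[
G=-\mathcal TX,\qquad \cS=\mathcal T-\mathcal P,\qquad \mathcal PY=XBX^TY+YX^TCX .
\]
The matrices $XBX^T$ and $X^TCX$ are positive semidefinite, and their traces add up to $e$. Hence
$0\preceq\mathcal P\preceq eI\preceq(e/\delta)\cS$, that is,
$\cS\preceq\mathcal T\preceq(1+e/\delta)\cS$. The operator $\cS^{-1}\mathcal T$ is self-adjoint in
the $\mathcal T$ inner product, its spectrum lies in $[1,1+e/\delta]$, and it maps $X$ to $\hat D$.
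Thus
\[
\|\hat D-X\|_{\mathcal T}\le(e/\delta)\sqrt e,\qquad
\|\hat D\|_{\cS}^2=\langle\hat D,\mathcal TX\rangle\le(1+e/\delta)e .
\]
The hypothesis on $D$ means $\|D-\hat D\|_{\cS}\le\eta\|\hat D\|_{\cS}$, which implies
$\|D-\hat D\|_{\mathcal T}\le\eta(1+e/\delta)\sqrt e$. We conclude by \eqref{graph} and the
triangle inequality.
\end{proof}

\begin{remark}\label{rem-cost}
If $\delta\ge0$, and in particular if $e\le\gamma/2$, then \eqref{sub} is convex and
\eqref{stiefel} has no spurious local minimizers. If $\delta<0$, exact minimization can be hard.
Indeed, for $m\ge N$ and $\Sigma=\sigma I$ with $\sigma>\lambda_{\max}(A)$, the function $q$ is
strictly concave and its minimizers satisfy $D^TD=I$. Problem \eqref{sub} is then the unbalanced
Procrustes problem, which is NP-hard \cite{Shu}. Part (i) shows that a fixed fraction of the optimal
model decrease is enough for a rate independent of $H$. We do not claim that the conjugate gradient
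solver of \cite{DZZ} always attains such a fraction.
\end{remark}

\subsection{Updating the Hamiltonian}\label{sec-ks}
We return to the energy \eqref{ks}, with minimum $E_{\min}$, and use an assumption that is common
in the analysis of self-consistent field iterations \cite{LWWY}.

\begin{assume}\label{ass}
The function $\Phi$ is $C^2$ on the convex hull of $\rho(\St)$, and $\|\nabla^2\Phi\|_2\le\kappa$
there.
\end{assume}

Let $H=\cH(U)$. Since $|\rho(V)-\rho(U)|^2\le2\dist(U,V)^2$, Taylor's formula gives
\begin{equation}\label{taylor}
\big|E(V)-E(U)-\big(e_H(V)-e_H(U)\big)\big|\le\kappa\dist(U,V)^2 .
\end{equation}
The model with the approximate Hessian of \cite[Section 5]{DZZ} is $q$. The model with the exact
Hessian is $q+k$, where $k(D)=\frac12r^T\nabla^2\Phi(\rho(U))r$ and
$r=\diag(U_\perp DU^T+UD^TU_\perp^T)$. Setting $k=0$ in the first case, we have in both cases
\begin{equation}\label{kbound}
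|k(D)|\le\kappa\|D\|_F^2 .
\end{equation}
Part (i) below uses the level shifting idea of \cite{CL,SH}. Part (ii) uses a uniform gap
condition of the type imposed in \cite{CL,LWWY}.

\begin{theorem}\label{thm-ks}
Let Assumption \ref{ass} hold, and let $U_0\in\St$ be arbitrary.
\begin{enumerate}
\item[(i)] Let $b\ge\kappa$, and let the $n$-th step of Algorithm \ref{alg} use
$H_n=\cH(U_n)-bU_nU_n^T$. Then $E(U_{n+1})\le E(U_n)-\frac12e_{H_n}(U_n)$, and every accumulation
point of $\{U_n\}$ is a critical point of $E$ on $\St$.
\item[(ii)] Let the $n$-th step use $\cH(U_n)$, with the exact or the approximate Hessian. If every
$\cH(U_n)$ has a gap of at least $\gamma>34\kappa$, then
\[
E(U_{n+1})-E_{\min}\le\Big(\frac12+\frac{17\kappa}{\gamma}\Big)\big(E(U_n)-E_{\min}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The shift adds $b\dist(U_n,V)^2$ to the difference $e_H(V)-e_H(U_n)$. Hence \eqref{taylor}
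gives $E(V)-E(U_n)\le e_{H_n}(V)-e_{H_n}(U_n)$, and Theorem \ref{thm-half} yields the stated
decrease. It follows that $e_{H_n}(U_n)\to0$. By continuity, an accumulation point $U$ spans an
invariant subspace of $\cH(U)-bUU^T$, and therefore of $\cH(U)$.

(ii) Write $U=U_n$, $U^+=U_{n+1}=R(D)$, $H=\cH(U)$, $e=e_H(U)$, $e^+=e_H(U^+)$ and
$\theta=\kappa/\gamma$. The matrix $D$ minimizes $q+k$ on the ball. We compare it with $D_0$ from
Lemma \ref{lem-test} and with $D_-$. Using \eqref{gap} and \eqref{kbound}, we obtain
\[
q(D)\le-e+\theta e+\kappa\|D\|_F^2,\qquad
p:=\sum_{i:\,q_i>0}q_i\le k(D_-)-k(D)\le2\kappa\|D\|_F^2 .
\]
By \eqref{qr}, $e^+-e\le\frac12(q(D)-p)+p$. Moreover, \eqref{qr}, \eqref{gap} and the triangle
inequality give
\begin{equation}\label{move}
\tfrac12\kappa\|D\|_F^2\le\kappa\dist(U,U^+)^2\le2\theta(e+e^+).
\end{equation}
Together these imply $e^+\le\frac12(1+\theta)e+6\theta(e+e^+)$. Since $\theta<1/25$, we get first
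$e^+\le e$ and then $e^+\le\frac12(1+25\theta)e$. By \eqref{taylor} and \eqref{move},
\[
E(U)-E(U^+)\ge e-e^+-4\theta e\ge\tfrac12(1-33\theta)e .
\]
Finally, let $U^*$ minimize $E$, and put $y=e_H(U^*)^{1/2}$. From \eqref{taylor} and \eqref{gap},
\[
E(U)-E_{\min}\le e-y^2+\theta(\sqrt e+y)^2\le\frac{e}{1-\theta},
\]
where we maximized over $y$ in the last step. The claim follows because
$\frac12(1-33\theta)(1-\theta)\ge\frac12-17\theta$.
\end{proof}

\begin{remark}
The constant $17$ is not optimized. For the local density approximation, Assumption \ref{ass}
requires a regularization at zero density. Part (i), however, uses only that $\Phi$ is $C^1$ and
the upper bound on $E(V)$ in \eqref{taylor}. These hold with $\kappa=\|L^\dagger\|_2$ for every
concave $C^1$ exchange-correlation energy, such as the unregularized Dirac exchange.
\end{remark}

\section{Extremal examples}\label{sec-ex}
Our first example shows that Theorem \ref{thm-cubic} is sharp for every $N$ and $N_g$.

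\begin{exam}\label{ex-plane}
Let $H=\Diag(0_N,\gamma I_m)$, let $x_j$ be the coordinate vectors, and let
\[
U=(\cos\vartheta\,x_1+\sin\vartheta\,x_{N+1},\,x_2,\dots,x_N),\qquad0<\vartheta<\pi/4 .
\]
Then $e=\gamma\sin^2\vartheta$ and $\delta=\gamma-2e$. The Newton direction has rank one and norm
$\frac12\tan2\vartheta$, and the new angle satisfies $\tan\vartheta^+=-\tan^3\vartheta$. As
$e/(\gamma-e)=\tan^2\vartheta$, equality holds in \eqref{cubic1} and \eqref{cubic2}. The Hessian
becomes singular at $e=\gamma/2$. Also, $\|\hat D\|_2>1$ as soon as
$e>\frac{5-\sqrt5}{10}\gamma$. This is therefore the exact energy level up to which the constrained
and unconstrained subproblems, which are identified in \cite[Remark 4.3]{DZZ}, always give the same
direction.
\end{exam}

The second example shows that the first term in Corollary \ref{cor-count} is needed, up to a factor
of two.

\begin{exam}\label{ex-log}
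Let $p\ge2$. Let $t_j>0$ and $\omega_j>0$ be the nodes and weights of the $p$-point Gauss rule for
the log-normal distribution with moments $m_k=2^{k^2/2}$. Thus $\sum_j\omega_jt_j^k=m_k$ for
$0\le k\le2p-1$. Take $N=1$ and
\[
H=\Diag(0,t_1^{-1},\dots,t_p^{-1}),\qquad
y_n=\big(0,\sqrt{\omega_1}\,t_1^{n+1/2},\dots,\sqrt{\omega_p}\,t_p^{n+1/2}\big)^T,\qquad
u_n=\frac{y_n}{|y_n|}.
\]
For $n\le p-1$ we have $e(u_n)=m_{2n}/m_{2n+1}=4^{-n}/\sqrt2$. For $n\le p-2$ we have
$(u_n^Tu_{n+1})^2=m_{2n+2}^2/(m_{2n+1}m_{2n+3})=1/2$.

We claim that Algorithm \ref{alg} maps $[u_n]$ to $[u_{n+1}]$ for $n\le p-2$. At $U=u_n$, write
$[u_{n+1}]=[R(d)]$, so that $|d|=1$. Since $Hy_{n+1}=y_n$, we have $G+Ad=0$, and hence
\[
q(z)=(z-d)^TA(z-d)-d^TAd-e(u_n)|z|^2,\qquad A\succeq0 .
\]
The minimizers on the unit ball are the unit vectors $z$ with $z-d\in\ker A$. This kernel is
spanned by $U_\perp^Tx_1$, which is orthogonal to $d$. So $z=d$, and the claim follows.

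It remains to estimate $\gamma=1/\max_jt_j$. Consider the Stieltjes--Wigert polynomial
\[
P(t)=\sum_{k=0}^p(-1)^k\genfrac{[}{]}{0pt}{}{p}{k}_{1/2}2^{-k^2+k/2}\,t^k,
\]
where the brackets are Gaussian binomial coefficients. By the Gauss binomial formula, the integral
of $t^lP(t)$ equals $m_l\prod_{i=0}^{p-1}(1-2^{l-i})$, which vanishes for $0\le l<p$. Thus the
$t_j$ are the zeros of $P$, and their sum is $(2-2^{1-p})2^{2p-3/2}$. This gives
$e(u_0)/\gamma<4^p$. On the other hand, $e(u_{p-1})\ge\gamma$ because $u_{p-1}\perp x_1$, and so
$e(u_0)/\gamma\ge4^{p-1}$. Hence the ratio $e(u_0)/\gamma$ can be arbitrarily large, and at least
$p>\frac12\log_2(e(u_0)/\gamma)$ steps are needed to bring the error below $\gamma$.
\end{exam}

\section{Concluding remarks}\label{sec-cln}
In this paper, we have shown that the Stiefel constraint, introduced in \cite{DZZ} for the sake of
the inner solver, also globalizes the outer Newton iteration. For a fixed Hamiltonian, every step at
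least halves the energy error, and the later steps obey the same sharp cubic estimate as the
Rayleigh quotient iteration. Neither estimate deteriorates with the number of orbitals or with the
norm of the Hamiltonian. Linear convergence with unit steps persists for inexact directions after
pruning, and for the Kohn--Sham energy when the gap dominates the nonlinearity.

Two questions remain open. The worst contraction factor that can be sustained over many steps lies
between $1/4$ and $1/2$, by Example \ref{ex-log} and Theorem \ref{thm-half}, and we have not
determined it. It would also be useful to have an inexpensive inner solver that is guaranteed to
meet the condition of Theorem \ref{thm-inexact}(i) when the Hessian is indefinite.

\appendix
\section{Discussions on radii and retractions}\label{app}
One may replace the ball in \eqref{sub} by $\|D\|_2\le r$, and the QR step by another retraction or
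another fixed step size. The appendix of \cite{DZZ} considers the polar, Wen--Yin and geodesic
retractions, and Pad\'e approximations of the geodesic. For $N=1$, each of them maps a tangent
vector $d$ of length $r$ to
\begin{equation}\label{angle}
U\cos\varphi+U_\perp\frac dr\sin\varphi,
\end{equation}
with an angle $\varphi$ that depends only on $r$ and the step size. For unit steps, $\varphi$ is
$\arctan r$ for the QR and polar retractions, $2\arctan(r/2)$ for Wen--Yin, and $r$ for the
geodesic. We define the \emph{contraction factor} of such a method as the supremum of $e^+/e$ over
all dimensions, all $H$, all $U$ with $e(U)>0$, and all solutions of the subproblem.

\begin{theorem}\label{thm-opt}
A method with radius $r>0$ that acts by \eqref{angle} for $N=1$ has contraction factor at least
\begin{equation}\label{lower}
\max\Big\{\cos^2\varphi,\ \ \sin^2\varphi+\Big(\cos\varphi-\frac{\sin\varphi}{r}\Big)^2\Big\}.
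\end{equation}
This number is at least $1/2$, with equality only if $r=1$ and $\varphi\equiv\pi/4\pmod\pi$. For
the unit QR step, the contraction factor equals $\max\{1,r^2\}/(1+r^2)$.
\end{theorem}
\begin{proof}
First let $H=\Diag(1,0)$ and $U=(1,0)^T$. Then $q(d)=-d^2$, the minimizers are $\pm r$, and
$e^+/e=\cos^2\varphi$.

Next let $N_g=3$, $0<\xi<r$, and define $H$ by \eqref{blocks} with
\[
\Sigma=0,\qquad A=\Diag(\xi^{-2},\xi),\qquad G=-Ad,\qquad d=\big(\xi,\sqrt{r^2-\xi^2}\big)^T .
\]
The unique minimizer of $q$ is $d$, which has length $r$. We have $q(d)=-\nu$, where
$\nu=1+\xi(r^2-\xi^2)$. Lemma \ref{lem-test} gives $e\le\nu$, and \eqref{qr} for the direction
$(\xi,0)^T$ gives $e\ge1/(1+\xi^2)$. So both $e$ and $\nu$ tend to $1$ as $\xi\to0$. Along $d$ we
have $g_1=-\nu/r$ and $\delta_1=\nu/r^2$. By \eqref{flat},
\[
\frac{e^+}{e}\ \to\ 1-\frac2r\sin\varphi\cos\varphi+\frac{\sin^2\varphi}{r^2},
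\]
which is the second entry of \eqref{lower}.

The two entries of \eqref{lower} add up to at least $1$. Their maximum equals $1/2$ only if
$\cos^2\varphi=1/2$ and $\tan\varphi=r$, which proves the second statement.

For the unit QR step, $\tan\varphi=r$, and \eqref{lower} equals $\max\{1,r^2\}/(1+r^2)$.
Conversely, let $s=\min\{1,r\}$. The matrix $sD_0$ is feasible, and
$q(sD_0)\le s^2q(D_0)\le-s^2e$ because $\langle G,D_0\rangle\le0$. The proof of Theorem
\ref{thm-half} then gives $e-e^+\ge s^2e/(1+r^2)$, which is the matching upper bound.
\end{proof}

For $r=1$ and unit steps, \eqref{lower} equals $17/25$ for the Wen--Yin retraction and
$1+\sin^21-\sin2>0.79$ for the geodesic. Following the geodesic therefore gives a weaker worst-case
guarantee than the QR step. Theorem \ref{thm-cubic} depends on the retraction as well. In Example
\ref{ex-plane} with $\tan^2\vartheta=1/2$, the Newton step with the Wen--Yin retraction maps
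$\vartheta$ to $-\vartheta$, so the iteration cycles at the level $e=\gamma/3$.

\end{document}
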